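# Efficiency of the masked stochastic Newton algorithm in growing dimension, with lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The masked stochastic Newton algorithm of Godichon-Baggioni, Portier and Sallé processes $N$ observations in dimension $d$ with $\mathcal O(Nd)$ operations. For fixed $d$, they proved that its conditioning matrix converges to the inverse Hessian and that its last iterate is asymptotically efficient. We prove a finite-sample version of their theorem with constants that do not depend on $d$. Given a lower bound on the curvature at the minimizer, and after one step-size sequence is rescaled, both conclusions hold in probability whenever $N/(d^2\ln d)\to\infty$. No choice of step sizes gives both at a smaller order, and the step sizes of the original experiments can require $N$ of order $d^5$. The error of the conditioning matrix and the relative distance of the iterate to its efficient linear approximation are both of order $d/\sqrt N$, up to logarithms. We show that this rate is optimal among all conditioned gradient methods whose conditioning is computed from one Hessian-vector product per observation.

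## 1 Introduction

Consider a smooth convex function $F:\mathbb R^d\to\mathbb R$ that is known only through a stream of noisy gradients $g_n$ and Hessians $h_n$. Conditioned stochastic gradient descent estimates its minimizer $\theta^*$ by
$$\theta_n=\theta_{n-1}-\alpha_nC_{n-1}g_n(\theta_{n-1}).$$
Let $H=\nabla^2F(\theta^*)$. If $\alpha_n\sim1/n$ and $C_n\to H^{-1}$, the last iterate is asymptotically efficient (Leluc and Portier, 2023). The difficulty is to learn $H^{-1}$ cheaply.

The masked stochastic Newton algorithm (mSNA) of Godichon-Baggioni, Portier and Sallé (2026), cited below as [GPS], reads only $\ell$ columns of each mini-batch Hessian. With batches of size $d$, a pass over $N$ observations takes $\mathcal O(\ell Nd)$ operations. The main result of [GPS] (Theorem 4.1, with Corollaries 4.2 and 5.1) is that the conditioning matrix converges to $H^{-1}$ and that $\theta_n$ is efficient without averaging.

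The cost bound is of interest when $d$ is large, whereas the theorem keeps $d$ fixed. It does not say how large $N$ must be relative to $d$, or how much information the mask loses. We answer both questions.

**Related works.** Efficient stochastic Newton algorithms with cost $\mathcal O(d^2)$ per observation were studied by Boyer and Godichon-Baggioni (2023) and Godichon-Baggioni, Lu and Portier (2025). Godichon-Baggioni and Werge (2025) reached total cost $\mathcal O(Nd)$ for rank-one Hessians. Sketched Newton methods (Wang, Du and Na, 2026) cost $\mathcal O(d^2)$ per observation, and Wang, Ye and Na (2026) made their averaged iterate efficient. These efficiency theorems all concern a fixed dimension. Godichon-Baggioni and Tarrago (2023) give non-asymptotic convergence rates for adaptive methods, but do not treat masked Hessians.

Efficiency can also be obtained without estimating $H^{-1}$. Examples are averaging (Polyak and Juditsky, 1992), variance reduction (Frostig et al., 2015; Li et al., 2022), and multi-round first-order approximations of the Newton step (Chen, Liu and Zhang, 2022). Finite-sample or growing-dimension guarantees are known for such methods, and on well-conditioned problems they can need fewer observations than the mSNA. Our lower bounds do not apply to them.

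**Contributions.** We keep the recursions of [GPS] and change only their tuning.

1. We prove a finite-sample form of their efficiency theorem with dimension-free constants. It gives operator-norm consistency of the conditioning matrix, and efficiency of the last iterate, when $N\ell\gg d^2\ln d$.
2. We allow steps of order $1/n$ in the matrix recursion, a case excluded in [GPS]. The matrix error and the relative remainder of the iterate are then of order $d/\sqrt{N\ell}$, up to logarithms. Even for fixed $d$, this improves the exponent of their matrix rate $N^{-\gamma/2}$, $\gamma<1$.
3. We prove a lower bound of order $d/\sqrt{N\ell}$ for both quantities. It applies to every conditioning rule based on $\ell$ adaptively chosen Hessian-vector products per observation. The uniform mask is therefore minimax optimal up to logarithms, which addresses a question of [GPS] on other sketches.
4. We show that the rescaling is necessary. With the steps used in the experiments of [GPS] and $\ell=1$, efficiency can fail until $N$ is of order $d^5$.

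**Paper Organization.** Section 2 states the assumptions. Section 3 treats the inverse Hessian estimator. Section 4 contains the main theorem and the lower bounds, and Section 5 applies the theorem to mini-batches. The proofs are in the Appendix.

## 2 Framework

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $|A|=d^{-1/2}\|A\|_F\le\|A\|$ for the normalized Frobenius norm of a matrix. The order on symmetric matrices is $\preceq$. Conditional expectation and probability given $\mathcal F_{n-1}$ are $\mathbb E_{n-1}$ and $\mathbb P_{n-1}$.

**Problem setting.** The function $F$ is convex and twice differentiable, with minimizer $\theta^*$. At step $n$, the oracles $g_n$, $h_n$ and the mask $M_n$ are $\mathcal F_n$-measurable, and $h_n$ takes symmetric values. The mask is the orthogonal projection onto $\ell$ coordinates, chosen uniformly and independently of $(\mathcal F_{n-1},g_n,h_n)$. We put $p=\ell/d$, so that $\mathbb EM_n=pI$.

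We assume that there are $L,\mu,r>0$ and $q>2$ such that the following hold for every $n$ and every $\mathcal F_{n-1}$-measurable point $\theta$.

- **(A1)** *(Unbiasedness).* $\mathbb E_{n-1}g_n(\theta)=\nabla F(\theta)$ and $\mathbb E_{n-1}h_n(\theta)=\nabla^2F(\theta)$.
- **(A2)** *(Second moments).* $\mathbb E_{n-1}\|g_n(\theta)\|^2\le L^2(1+F(\theta)-F(\theta^*))$ and $\mathbb E_{n-1}\|h_n(\theta)\|^2\le L^2$.
- **(A3)** *(Local curvature).* $H\succeq\mu I$, and $\|\nabla^2F(\theta)-H\|\le L\|\theta-\theta^*\|$ if $\|\theta-\theta^*\|\le r$.
- **(A4)** *(Local tails).* If $\|\theta-\theta^*\|\le r$ and $t\ge1$, then $\mathbb P_{n-1}(\|M_nh_n(\theta)\|>Lt)\le d^{-2}t^{-q}$.

Assumptions (A1) and (A2) are those of [GPS]. They imply $\|\nabla^2F\|\le L$. Assumption (A3) is the operator-norm form of the conditions under which [GPS] obtain rates. For fixed $d$, Markov's inequality gives (A4) from a deterministic bound on the $q$-th Hessian moment, after enlarging $L$. We need neither global strong convexity nor a gradient moment of order greater than two.

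**In practice.** The oracles are means over $d$ observations. Section 5 shows that the constants are then independent of $d$ in standard regression models.

## 3 Online Estimation of the Inverse Hessian in Operator Norm

### 3.1 The Estimator and Its Step Size

Given an adapted sequence $(\theta_n)$, put $Y_n=M_nh_n(\theta_{n-1})$. The estimator of [GPS] is
$$A_n=A_{n-1}-\mathbf 1_{\{\gamma_n\|Y_n\|\le1/2\}}\Big(\gamma_n\big(Y_nA_{n-1}+A_{n-1}Y_n^T-2M_n\big)-\gamma_n^2Y_nA_{n-1}Y_n^T\Big).\tag{1}$$
We start from a deterministic symmetric $A_0$ with $\lambda H^{-1}\preceq A_0\preceq aI$, for some $\lambda\in(0,1]$ and $a>0$. The choice $A_0=I/\mu$ gives $\lambda=1$.

The mask multiplies the mean drift by $p$. We compensate for this by taking
$$\gamma_n=\frac d\ell\cdot\frac{\Lambda}{T^{1-\gamma}(n^\gamma+T^\gamma)},\qquad \Lambda\ge\frac4\mu,\quad \frac12<\gamma\le1,\quad q\gamma>2.\tag{2}$$
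For $\gamma<1$, this is one of the sequences allowed in [GPS]. The parameter $T$ is the time scale on which $A_0$ is forgotten. We require
$$T\ge K\,\frac d\ell\,\ln(ed)\tag{3}$$
for a large constant $K$. The bounds are expressed through
$$u_n=1+n/T,\qquad \varphi_n=u_n^{-\gamma/2}(1+\ln u_n).$$
Note that $\varphi_n\le2$ for all $n$, and $\varphi_n\ge1$ for $n\le T$.

The *structural constants* are $L,\mu,r,q,a,\lambda,\Lambda,\gamma$, together with $r_1,c'_\alpha,\beta$ introduced in Section 4. They do not include $d$, $\ell$, $T$ or $n$.

### 3.2 Convergence Results

Put $\bar a=a+1/\mu+1$, $C_0=2+4\bar aL/\mu$ and $Q_{k,n}=\prod_{j=k+1}^n(I-p\gamma_jH)$.

**Proposition 3.1.** *Assume (A1)–(A4). Let $0<\varepsilon\le\min\{r/2,1/(2C_0)\}$ and $\delta\in(0,1)$. There is $K$, depending only on $\varepsilon$, $\delta$ and the structural constants, such that (3) implies the following.*

*Fix an integer $0\le m\le T$. For $n\ge m$, the matrix $A_n^\circ=H^{-1}+Q_{m,n}(A_0-H^{-1})Q_{m,n}$ satisfies*
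$$\lambda H^{-1}\preceq A_n^\circ\preceq(\bar a-1)I,\qquad \|A_n^\circ-H^{-1}\|\le\bar a\varphi_n.\tag{4}$$
*With probability at least $1-\delta$, the following implication holds for all $n\ge m$: if $\|A_m-A_0\|\le\varepsilon$ and $\|\theta_k-\theta^*\|\le\varepsilon\varphi_k$ for $m\le k<n$, then*
$$\|A_n-A_n^\circ\|\le C_0\varepsilon\varphi_n.$$

### 3.3 Relation to Previous Works

Proposition 3.1 of [GPS] treats $A_n$ as a vector with $d^2$ entries and bounds its Frobenius error for fixed $d$. We use the matrix structure instead. A masked increment has norm of order $\gamma_n$, but its matrix variance is only of order $p\gamma_n^2$. This factor $p$ cancels the one in the drift. The matrix Freedman inequality (Tropp, 2011) then permits steps as large as $1/\ln d$. Comparing $A_n$ with $A_n^\circ$ also bounds it from below before it has converged, which the analysis of $\theta_n$ requires.

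## 4 The Algorithm in Growing Dimension

### 4.1 A Dimension-Free Efficiency Theorem

The mSNA couples (1) with
$$\theta_n=\theta_{n-1}-\alpha_n(A_{n-1}+\nu_nI)g_n(\theta_{n-1}),\qquad \alpha_n=\frac1{n+c'_\alpha},\quad \nu_n=\frac{\nu}{\ln(n+1)}.\tag{5}$$
Here $c'_\alpha\ge0$, $\nu\in[0,1]$, and $\theta_0$ is deterministic with $\|\theta_0-\theta^*\|\le r_1$. The radius $r_1$ need not be small.

Define the gradient noise and the remainder by
$$\zeta_k=g_k(\theta_{k-1})-\nabla F(\theta_{k-1}),\qquad R_n=\theta_n-\theta^*+\frac1n\sum_{k=1}^nH^{-1}\zeta_k.$$
We call the iterate *efficient* if $\sqrt n\,\|R_n\|\to0$ in probability. For fixed $d$, under the noise conditions of [GPS], this and the martingale central limit theorem give their normal limit. The definition remains meaningful when $d$ grows.

**Theorem 4.1.** *Assume (A1)–(A4), and fix $\beta\in(0,1/2]$ with $\beta<\lambda$. For every $\delta\in(0,1)$ there are $K$ and $C$, depending only on $\delta$ and the structural constants, such that under (3) the algorithm (1), (2), (5) has the following properties.*

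*(i) With probability at least $1-\delta$, for all $n\ge0$,*
$$\|A_n-H^{-1}\|\le C\,\frac{1+\ln u_n}{u_n^{\gamma/2}}.$$

*(ii) For each $n\ge T$, with probability at least $1-\delta$,*
$$\sqrt n\,\|R_n\|\le C\,T^{1/2-\beta}\left(\frac{(1+\ln u_n)^2}{u_n^{\gamma/2}}+\nu_n\right).$$

If $\lambda>1/2$, we take $\beta=1/2$ and the power of $T$ disappears. The next corollary follows at once. It is stated in terms of
$$\omega=\frac{n\ell}{d\ln(ed)}.$$

**Corollary 4.2.** *Consider a sequence of problems with common structural constants and $\lambda>1/2$, along which $d$, $\ell$ and $n$ may all vary. If $\omega\to\infty$ and $T=n/\sqrt\omega$, then $\|A_n-H^{-1}\|\to0$ and $\sqrt n\,\|R_n\|\to0$ in probability.*

### 4.2 Lower Bounds

With $\gamma=1$, $\nu=0$, $\lambda>1/2$ and equality in (3), both bounds of Theorem 4.1 are of order $\sqrt{d/(n\ell)}$ up to logarithms. We now show that this order cannot be improved.

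Consider the quadratic model
$$g_k(\theta)=H(\theta-\theta^*)+\zeta_k,\qquad \zeta_k\ \text{i.i.d. }\mathcal N(0,I/d),\tag{6}$$
with $I/2\preceq H\preceq3I/2$. There are $N=nd$ Hessian samples $H+W_i$. The $W_i$ are independent symmetric matrices, independent of $(\zeta_k)$. Their entries on and above the diagonal are independent centered Gaussians, with variance 2 on the diagonal and 1 elsewhere. If $h_k$ is the mean of the $k$-th block of $d$ samples, then (A1)–(A4) hold with constants independent of $d$ (Appendix C).

An *$\ell$-product scheme* observes $(H+W_i)S_i$ for $i=1,\dots,N$. Each $S_i$ is a $d\times\ell$ matrix with orthonormal columns, chosen from the earlier products and independent randomness. An *$\ell$-product method* is a recursion
$$\theta_k=\theta_{k-1}-B_kg_k(\theta_{k-1}),\qquad 1\le k\le n,$$
where the matrices $B_k$ are arbitrary measurable functions of these products and that randomness. They need not be symmetric or bounded. On this model, the mSNA with any tuning is such a method.

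**Theorem 4.3.** *There are universal constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $1\le\ell\le d$, $n\ge1$, and $\vartheta=\min\{1,\sqrt{d/(n\ell)}\}$.*

*(i) For every estimator $\hat A$ computed by an $\ell$-product scheme, there is an $H$ in the model for which $\mathbb P(|\hat A-H^{-1}|\ge c\vartheta)\ge1/2$.*

*(ii) For every $\ell$-product method and all $\theta_0,\theta^*$, there is an $H$ in the model for which $\mathbb P(\sqrt n\,\|R_n\|\ge c\vartheta)\ge1/48$.*

For the mSNA itself, the factor $d/\ell$ in (2), the logarithm in (3) and the dependence on $\lambda$ are all needed, even when the Hessian is observed exactly.

**Proposition 4.4.** *Run (1) and (5) with the gradients (6), exact Hessians $h_k=H$, $A_0=I$, $\nu\le1/12$, and any deterministic steps $\gamma_k\ge0$.*

*(a) If $H=\frac23I$ and $\ell\sum_{k\le n}\gamma_k\le d/16$, then $\mathbb P(\sqrt n\,\|R_n\|\ge1/160)\ge1/24$.*

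*(b) If $H=\frac23I$, $\ell\le d/2$ and $n\le\frac d{4\ell}\ln d$, then $\mathbb P(\|A_n-H^{-1}\|\ge1/2)\ge1-d^{-1/2}$.*

*(c) Let $H=\lambda I$ with $0<\lambda<1/2$, $\nu=0$, $\gamma_k\le1/\ln(ed)$ and $\theta_0-\theta^*=d^{-1/2}(1,\dots,1)^T$. Suppose that $n_1=\lfloor d/(2\ell)\rfloor\ge4$ and $n_1\le n\le n_1^{2-2\lambda}$. Then $\mathbb P(\sqrt n\,\|R_n\|\ge c)\ge1/2$ for a universal $c>0$.*

## 5 The Streaming Algorithm

### 5.1 Results for Mini-Batches

Let $F(\theta)=\mathbb Ef(\xi,\theta)$ be convex. Let $g_n$ and $h_n$ be the means of $\nabla f$ and $\nabla^2f$ over the $n$-th block of $d$ i.i.d. observations, so that $N=nd$. As in [GPS], the same block serves for both. We assume (A3) and the following, for some $L_0>0$.

- **(B1)** The function $f(\xi,\cdot)$ is $C^2$, with $\mathbb E\nabla f=\nabla F$ and $\mathbb E\nabla^2f=\nabla^2F$.
- **(B2)** $\mathbb E\|\nabla f(\xi,\theta)\|^2\le L_0^2\,d\,(1+F(\theta)-F(\theta^*))$ for all $\theta$.
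- **(B3)** $\mathbb E\exp\big(|v^T\nabla^2f(\xi,\theta)v|/L_0\big)\le2$ for all $\theta$ and all unit vectors $v$.

These conditions hold with dimension-free constants for logistic regression with uniformly sub-Gaussian covariates and $H\succeq\mu I$. The same is true for least squares if the residual also has a bounded fourth moment. We count $L_0$ among the structural constants, and put
$$R_N^*=\theta_n-\theta^*+\frac1N\sum_{i=1}^NH^{-1}\nabla f(\xi_i,\theta^*),\qquad \omega=\frac{N\ell}{d^2\ln(ed)}.$$

**Corollary 5.1.** *Under (A3) and (B1)–(B3), Theorem 4.1 and Corollary 4.2 hold with $R_N^*$ in place of $R_n$. In particular, let $\lambda>1/2$.*

*(i) Take $\gamma=1$, $\nu=0$ and equality in (3), with $K\ge e$. If $\omega\ge K$, then with probability at least $1-2\delta$,*
$$\|A_n-H^{-1}\|\le C\frac{\ln\omega}{\sqrt\omega},\qquad \|R_N^*\|\le C\sqrt{\frac dN}\,\frac{(\ln\omega)^2}{\sqrt\omega}.$$

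*(ii) In the setting of Corollary 4.2, suppose that the eigenvalues of $\Sigma=\mathrm{Cov}\,\nabla f(\xi,\theta^*)$ are uniformly bounded below. Suppose also that $\mathbb E|v^T\nabla f(\xi,\theta^*)|^3$ is uniformly bounded over unit vectors $v$. With $\sigma_j^2=(H^{-1}\Sigma H^{-1})_{jj}$ and $\Phi$ the standard normal distribution function,*
$$\frac1d\sum_{j=1}^d\sup_{t\in\mathbb R}\Big|\mathbb P\Big(\sqrt N(\theta_{n,j}-\theta^*_j)\le\sigma_jt\Big)-\Phi(t)\Big|\longrightarrow0.$$

### 5.2 Discussion on the Complexity

The recursions are unchanged, so the operation count of [GPS] still applies. With $\ell=1$, and with gradients and Hessian-vector products of cost $\mathcal O(d)$, a pass costs $\mathcal O(Nd)$. The sample size needed at this cost depends strongly on the tuning.

- With (2) and $\lambda>1/2$, the condition $N\gg d^2\ln d$ suffices. By Proposition 4.4(b), no step sizes make $A_n$ consistent at a smaller order.
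- With (2) and $\lambda<1/2$, the sample size needed for efficiency is $d^{3-2\lambda+o(1)}$ in the worst case. This follows from Theorem 4.1 and Proposition 4.4(c).
- Suppose that $\gamma_k\le c_\gamma k^{-\gamma}$, with $1/2<\gamma<1$ and $c_\gamma$ independent of $d$. By Proposition 4.4(a), efficiency requires $N\gtrsim d^{1+1/(1-\gamma)}$, and this exponent exceeds 3. The experiments of [GPS] use $c_\gamma=1$ and $\gamma=3/4$, for which it equals 5.

## Conclusion

The efficiency theorem for the mSNA extends to all dimensions with $d^2\ln d=o(N\ell)$, provided that the matrix step is scaled as in (2) and the initial matrix is large enough. With this tuning, the algorithm is minimax optimal up to logarithms among methods that compute their conditioning from the same number of Hessian-vector products.

**Limitations and Future Work.** The tuning uses a lower bound $\mu$ on the curvature at $\theta^*$, and we have not tracked how the constants depend on the condition number. Our guarantees hold in probability and complement the almost sure statements of [GPS] for fixed $d$. Corollary 5.1(ii) gives normality for all but a vanishing fraction of the coordinates. Normality of every coordinate at this sample size remains open. Theorem 4.3 concerns the oracle model, and it does not cover averaged iterates or conditioning matrices built from past gradients.

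## A Proofs

Write $e_n=\theta_n-\theta^*$. The constants $c,C>0$ may change from line to line, and never depend on $d$, $\ell$, $T$ or $n$.

By (2), $\gamma_0=\Lambda/(pT)$ and
$$\tfrac12\gamma_0u_n^{-\gamma}\le\gamma_n\le\gamma_0u_n^{-\gamma}.$$
Put $x=pT/\ln(ed)\ge K\ge1$ and $\eta^2=\gamma_0\ln(edT)$. Since $x\le T\le xd^2$, we have $\eta^2\le\Lambda(3+\ln x)/x$. As $q>2$, it follows that
$$\gamma_0,\quad \eta,\quad T^{-1},\quad d^{-2}T\eta^q\quad\text{tend to }0\text{ as }K\to\infty,\text{ uniformly in }d,\ell,T.\tag{7}$$
In particular, we may assume that $p\gamma_0L\le1$. Define $s_n=\mu p\gamma_n$ and $\pi_{k,n}=\prod_{j=k+1}^n(1-s_j)$. Using $\mu\Lambda\ge4$, we get
$$0\preceq Q_{k,n}\preceq\pi_{k,n}I,\qquad \frac2{T+n}\le s_n\le1.\tag{8}$$

### A.1 Proof of Proposition 3.1

The matrix $Q=Q_{m,n}$ commutes with $H$, so $QH^{-1}Q\preceq H^{-1}$. Writing $A_n^\circ=QA_0Q+H^{-1}-QH^{-1}Q$ gives the first part of (4). Lemma B.1 gives $\pi_{m,n}\le\varphi_n/\varphi_m\le\varphi_n$, and the second part follows.

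**Truncation.** Put
$$z_k=\ln(edT)(1+\ln u_k),\qquad \rho_k=(\gamma_0u_k^{-\gamma}z_k)^{1/2}\le\eta\varphi_k.$$
Then $\gamma_k\le\rho_k^2/z_k$. By (7), we may assume that $\rho_k\le\min\{1,1/(2L)\}$ for all $k$.

Let $\chi_k$ be the indicator of the $\mathcal F_{k-1}$-measurable event $\{\|A_{k-1}\|\le\bar a,\ \|e_{k-1}\|\le r\}$. Let $J_k$ be the indicator of $\{\|Y_k\|\le L/\rho_k\}$. Define
$$U_k=\chi_kJ_k\Big(-\gamma_k(Y_kA_{k-1}+A_{k-1}Y_k^T-2M_k)+\gamma_k^2Y_kA_{k-1}Y_k^T\Big).$$
If $J_k=1$, then $\gamma_k\|Y_k\|\le1/2$. Hence $A_k=A_{k-1}+U_k$ whenever $\chi_kJ_k=1$. By (A4), $q\gamma>2$ and (7), for $K$ large,
$$\mathbb P(\exists k:\chi_k=1,\ J_k=0)\le d^{-2}\sum_{k\ge1}\rho_k^q\le Cd^{-2}T\eta^q\le\delta/2.\tag{9}$$

**Size and variance of the increments.** The definition of $U_k$ gives $\|U_k\|\le C\gamma_k/\rho_k\le C\rho_k/z_k$. Write $h=h_k(\theta_{k-1})$. By (A2) and the independence of the mask,
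$$\mathbb E_{k-1}[Y_k^TY_k]=p\,\mathbb E_{k-1}[h^2]\preceq pL^2I,\qquad \mathbb E_{k-1}[Y_kY_k^T]=\mathbb E_{k-1}[M_kh^2M_k]\preceq pL^2I.\tag{10}$$
We drop the indices for a moment. When $\chi J=1$,
$$(YA+AY^T)^2\preceq2\bar a^2YY^T+2AY^TYA,\qquad \gamma_k^2(YAY^T)^2\preceq\tfrac14\bar a^2YY^T.$$
Moreover $M^2=M$, and the square of a sum of three symmetric matrices is at most three times the sum of their squares. Therefore
$$\mathbb E_{k-1}[U_k^2]\preceq Cp\gamma_k^2I.\tag{11}$$

**Drift.** Suppose that $\chi_k=1$. Integrating the tail in (A4) gives
$$\mathbb E_{k-1}\big[(1-J_k)(1+\|Y_k\|)\big]\le Cd^{-2}\rho_k^{q-1}\le Cp\rho_k.$$
By (10), the conditional mean of the quadratic term of $U_k$ has norm at most $Cp\gamma_k^2$. Also $\mathbb E_{k-1}Y_k=p\nabla^2F(\theta_{k-1})$.

Put $D_k=A_k-H^{-1}$, so that $HA_k+A_kH-2I=HD_k+D_kH$. These estimates and (A3) give
$$D_{k-1}+\mathbb E_{k-1}U_k=(I-p\gamma_kH)D_{k-1}(I-p\gamma_kH)+s_kb_k,\qquad \|b_k\|\le\frac{2\bar aL}\mu\|e_{k-1}\|+C\rho_k.\tag{12}$$
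The term $-p^2\gamma_k^2HD_{k-1}H$ has been included in $s_kb_k$.

**Fluctuations.** For fixed $n>m$, consider the sum of martingale differences
$$\mathcal S_n=\sum_{k=m+1}^nQ_{k,n}(U_k-\mathbb E_{k-1}U_k)Q_{k,n}.$$
Lemma B.1 applies to $w_k=\rho_k/z_k$, because $u^{1-\gamma/2}(1+\ln u)^{-1/2}$ is nondecreasing for $u\ge1$. Each summand therefore has norm at most $C\rho_n/z_n$.

By (11) and Lemma B.1 with $w_k=\gamma_0u_k^{-\gamma}$, the predictable variance has norm at most
$$C\sum_k\pi_{k,n}s_k\gamma_k\le C\rho_n^2/z_n.$$
Theorem B.2 then gives $\mathbb P(\|\mathcal S_n\|\ge y\rho_n)\le2de^{-cyz_n}$ for $y\ge1$. We have $z_n\ge\ln(edTu_n)$ and $\sum_{n\ge1}u_n^{-2}\le T$. If $cy\ge2$, a union bound yields
$$\mathbb P(\exists n>m:\|\mathcal S_n\|\ge y\rho_n)\le2e^{-cy}.\tag{13}$$
Fix $y$ so that this is at most $\delta/2$.

**Induction.** We work outside the events in (9) and (13). The implication is immediate for $n=m$. Suppose that it holds before time $n$ and that its hypothesis holds at time $n$. For $m\le k<n$ we then have $\|A_k\|\le\bar a-1+2C_0\varepsilon\le\bar a$ and $\|e_k\|\le2\varepsilon\le r$. Thus $\chi_k=J_k=1$ for $m<k\le n$.

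Iterating (12) gives
$$A_n-A_n^\circ=Q_{m,n}(A_m-A_0)Q_{m,n}+\mathcal S_n+\sum_{k=m+1}^ns_kQ_{k,n}b_kQ_{k,n}.$$
By Lemma B.1 with $w=\varphi$, the norm of the right side is at most
$$\big(\varepsilon+y\eta+4\bar aL\varepsilon/\mu+C\eta\big)\varphi_n.$$
By (7), this is at most $C_0\varepsilon\varphi_n$ for $K$ large. ∎

### A.2 Entry into a Neighborhood of the Minimizer

Put $P_n=A_{n-1}+\nu_nI$ and $V_n=e_n^THe_n$. The next lemma shows that the iterate approaches $\theta^*$ before the matrix has moved appreciably.

**Lemma A.1.** *Let $0<\varepsilon\le\min\{1,\lambda/(2L)\}$, $\varepsilon_1>0$, $\delta\in(0,1)$ and $k_0\ge1$. There are $k_1$, $K$ and $C$, depending only on these numbers and the structural constants, such that (3) implies the following. There exist a deterministic integer $m\in[k_0,k_1]$ and an event $E_0\in\mathcal F_m$ of probability at least $1-\delta$ on which*
$$\max_{k\le m}\|A_k-A_0\|\le\varepsilon,\qquad V_m\le\varepsilon_1.$$
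*Moreover, $\mathbb E[\mathbf 1_{E_0}\sum_{k\le m}\|\zeta_k\|]\le C$.*

*Proof.* Put $G_n=F(\theta_n)-F(\theta^*)$ and $r_0=\min\{r,\mu/(2L)\}$. On the ball of radius $r_0$ around $\theta^*$, the function $F$ is $\mu/2$-strongly convex. Outside this ball, convexity shows that its radial derivative is at least $\mu r_0/2$. Hence
$$\|\nabla F(\theta_n)\|^2\ge c\min\{G_n,1\},\qquad G_n\ge\tfrac\mu4\min\{\|e_n\|,r_0\}^2.\tag{14}$$

Let $\chi'_n$ be the indicator of $\{\|A_k-A_0\|\le\varepsilon\text{ for all }k<n\}$. On this event, $\frac\lambda{2L}I\preceq P_n\preceq(a+3)I$. The smoothness of $F$, (A2) and (14) give
$$\mathbb E_{n-1}[\chi'_{n+1}G_n]\le(1+C\alpha_n^2)\chi'_nG_{n-1}-c\alpha_n\chi'_n\min\{G_{n-1},1\}+C\alpha_n^2.$$
We have $G_0\le Lr_1^2/2$ and $\sum\alpha_n^2<\infty$. Taking expectations and summing, as in the Robbins–Siegmund argument, yields
$$\sup_n\mathbb E[\chi'_{n+1}G_n]\le C,\qquad \sum_n\alpha_{n+1}\mathbb E[\chi'_{n+1}\min\{G_n,1\}]\le C.\tag{15}$$
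Thus some $m\in[k_0,k_1]$ satisfies $\mathbb E[\chi'_{m+1}\min\{G_m,1\}]\le C/\sum_{n=k_0}^{k_1}\alpha_{n+1}$. The sum diverges with $k_1$. By (14) and Markov's inequality, we can choose $k_1$ so that $\mathbb P(\chi'_{m+1}=1,\ V_m>\varepsilon_1)\le\delta/2$.

The truncation in (1) gives $\chi'_k\|A_k-A_{k-1}\|\le C\gamma_0(1+\|Y_k\|)$. If $\chi'_{m+1}=0$, the sum of the left sides over $k\le m$ exceeds $\varepsilon$. By (A2), this has probability at most $Ck_1\gamma_0/\varepsilon$, which is at most $\delta/2$ for $K$ large.

Take $E_0=\{\chi'_{m+1}=1,\ V_m\le\varepsilon_1\}$. The last claim follows from $\mathbf 1_{E_0}\le\chi'_k$ for $k\le m$, together with (A2) and (15). ∎

### A.3 Proof of Theorem 4.1

**Choice of constants.** Put $\kappa=\frac14\min\{\lambda-\beta,\frac12\}$. Fix $\varepsilon$ that is admissible in Proposition 3.1 and Lemma A.1 and satisfies
$$2C_0L\varepsilon\le\kappa,\qquad 2L^2(\bar a+2)\varepsilon\le\mu\kappa.\tag{16}$$
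Choose a constant $K_1\ge1$ such that $\bar aL\varphi_n\le\kappa$ for $n\ge T_1:=\lceil K_1T\rceil$. Define
$$(\beta_n,v_n)=\begin{cases}(\beta,\ n^{-2\beta}),&n\le T_1,\\ (1/2,\ T_1^{1-2\beta}/n),&n>T_1.\end{cases}$$
Then $1/n\le v_n\le CT^{1-2\beta}/n$ and $v_{n-1}/v_n=(1-1/n)^{-2\beta_n}$.

Let $C_1=L^3(\bar a+2)^2(1+Lr^2)$ and $\varepsilon_1=\delta\mu\varepsilon^2$. Choose a constant $k_0\ge\max\{2,C_1/\varepsilon_1\}$ such that
$$0\le\big(1-2(\beta_n+\kappa)\alpha_n\big)\frac{v_{n-1}}{v_n}\le1-\frac\kappa n\qquad(n>k_0).\tag{17}$$
This is possible because the middle term equals $1-2\kappa/n+\mathcal O(n^{-2})$. Take $k_1$, $m$ and $E_0$ from Lemma A.1. The constant $K$ is chosen last, and in particular so that $k_1\le T$.

**A contraction.** Define
$$\tau=\inf\big\{n\ge m:\ \|e_n\|>\varepsilon\varphi_n\ \text{ or }\ \|A_n-A_n^\circ\|>C_0\varepsilon\varphi_n\big\},\qquad I_n=\mathbf 1_{E_0\cap\{\tau\ge n\}}.$$
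For $n>m$, the variable $I_n$ is $\mathcal F_{n-1}$-measurable.

Suppose that $n>m$ and $I_n=1$. By (4), (16) and $I\preceq LH^{-1}$, we have $P_n\succeq(\lambda-\kappa)H^{-1}$. If $n>T_1$, we also have $P_n\succeq(1-2\kappa)H^{-1}$. In both cases,
$$(\beta_n+2\kappa)H^{-1}\preceq P_n\preceq(\bar a+2)I.$$
Write $\nabla F(\theta_{n-1})=He_{n-1}+\varrho_n$. Assumption (A3) gives $\|\varrho_n\|\le L\|e_{n-1}\|^2$. Since $\|e_{n-1}\|\le2\varepsilon$, (16) gives $|e_{n-1}^THP_n\varrho_n|\le\kappa V_{n-1}$.

Expanding $V_n$ and using $I_n\le I_{n-1}$, we find that $X_n=I_nV_n$ satisfies
$$\mathbb E_{n-1}X_n\le\big(1-2(\beta_n+\kappa)\alpha_n\big)X_{n-1}+C_1n^{-2},\qquad X_m\le\varepsilon_1.\tag{18}$$
By (17), the variables $Z_n=X_n/v_n$ satisfy $\mathbb E_{n-1}Z_n\le(1-\kappa/n)Z_{n-1}+C_1/n$, with $Z_m\le k_1\varepsilon_1$. Induction gives $\mathbb EZ_n\le\max\{k_1\varepsilon_1,C_1/\kappa\}$. Therefore
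$$\mathbb E[I_n\|e_n\|^2]\le Cv_n\qquad(n\ge m).\tag{19}$$

**Proof of (i).** Lemma B.3 and (18) show that $\sup_nX_n\le\mu\varepsilon^2$ with probability at least $1-2\delta$. Apply the same lemma to $Z_n/\ln^2(en)$. With probability at least $1-\delta$, it gives $X_n\le Cv_n\ln^2(en)$ for all $n\ge m$.

Suppose that both events hold and that $I_n=1$. If $n\le T$, then $\|e_n\|\le\varepsilon\le\varepsilon\varphi_n$. If $n>T$, then for $K$ large,
$$\|e_n\|\le CT^{-\beta}\ln(eT)\,u_n^{-1/2}(1+\ln u_n)\le\varepsilon\varphi_n.$$
So on $E_0$, the first condition defining $\tau$ cannot hold at a finite time $\tau$. On the event of Proposition 3.1, the second cannot hold either. Hence
$$\mathbb P(E_0\cap\{\tau=\infty\})\ge1-5\delta.$$
On this event, (4) gives the bound in (i) for $n\ge m$. For $n<m$, it follows from $\|A_n-A_0\|\le\varepsilon$ and $\varphi_n\ge1$.

**Proof of (ii).** We use the classical telescoping identity for steps of order $1/n$ (see, for example, Lai and Robbins, 1979). With $\Delta_k=P_k-H^{-1}$, recursion (5) reads
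$$(k+c'_\alpha)e_k-(k-1+c'_\alpha)e_{k-1}=-H^{-1}\zeta_k-H^{-1}\varrho_k-\Delta_k\nabla F(\theta_{k-1})-\Delta_k\zeta_k.$$
Summing over $m<k\le n$, we obtain on $E_0\cap\{\tau=\infty\}$
$$n\|R_n\|\le C+C\mathbf 1_{E_0}\sum_{k\le m}\|\zeta_k\|+C\sum_{k=m+1}^nI_k\big(\|e_{k-1}\|^2+\|\Delta_k\|\|e_{k-1}\|\big)+\Big\|\sum_{k=m+1}^nI_k\Delta_k\zeta_k\Big\|.$$
When $I_k=1$, we have $\mathbb E_{k-1}\|\zeta_k\|^2\le C$ and $\|\Delta_k\|\le C\psi_k$, where $\psi_k=\varphi_k+\nu_k$. The last sum is a martingale. By (19), the expectation of the right side is at most
$$C\Big(1+\sum_{k\le n}v_k+\sum_{k\le n}\psi_k\sqrt{v_k}+\Big(\sum_{k\le n}\psi_k^2\Big)^{1/2}\Big).\tag{20}$$

For $n\ge T$, splitting the sums at $T$ where needed gives
$$\sum_{k\le n}v_k\le CT^{1-2\beta}\ln(en)\le CT^{1-\beta}(1+\ln u_n),$$
$$\sum_{k\le n}\frac{\varphi_k}{\sqrt k}+\Big(\sum_{k\le n}\varphi_k^2\Big)^{1/2}\le C\sqrt T\,u_n^{(1-\gamma)/2}(1+\ln u_n)^2,$$
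$$\sum_{k\le n}\frac{\nu_k}{\sqrt k}+\Big(\sum_{k\le n}\nu_k^2\Big)^{1/2}\le C\nu_n\sqrt n.$$
Since $Tu_n\le2n$, the quantity (20) is at most
$$C\sqrt n\,T^{1/2-\beta}\big(u_n^{-\gamma/2}(1+\ln u_n)^2+\nu_n\big).$$
Markov's inequality proves (ii) with failure probability $6\delta$. Replacing $\delta$ by $\delta/6$ completes the proof. ∎

### A.4 Proof of Theorem 4.3

We first show that a small remainder forces the conditioning matrices to determine $H^{-1}$. Let $\tilde B_k$ be obtained from $kB_k$ by setting to zero all singular values greater than 4. Let $\hat B$ be the mean of the $\tilde B_k$ over $n/2<k\le n$.

**Lemma A.2.** *In model (6), with $I/2\preceq H\preceq3I/2$ and deterministic $B_1,\dots,B_n$,*
$$\mathbb P\big(\sqrt n\,\|R_n\|\ge|\hat B-H^{-1}|/40\big)\ge1/24.$$

*Proof.* Put $\Psi_k=(I-B_nH)\cdots(I-B_{k+1}H)$, with $\Psi_n=I$. Define
$$\Omega_k=n\Psi_kB_k-H^{-1},\qquad \Delta^2=\frac1n\sum_{k=1}^n|\Omega_k|^2.$$
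Then
$$\sqrt n\,R_n=\sqrt n\,\Psi_0e_0-X,\qquad X=n^{-1/2}\sum_k\Omega_k\zeta_k.\tag{21}$$
The vector $X$ is centered Gaussian, with $\mathbb E\|X\|^2=\Delta^2$ and $\mathbb E\|X\|^4\le3\Delta^4$. The Paley–Zygmund inequality gives $\mathbb P(\|X\|\ge\Delta/\sqrt2)\ge1/12$. By the symmetry of $X$, we get $\mathbb P(\sqrt n\,\|R_n\|\ge\Delta/\sqrt2)\ge1/24$. Since $28\sqrt2<40$, it remains to prove that $|\hat B-H^{-1}|\le28\Delta$.

Summing the identities $\Psi_{j-1}=\Psi_j-\Psi_jB_jH$ gives
$$\Psi_k=\frac knI-\frac1n\sum_{j>k}\Omega_jH.$$
Fix $k>n/2$. Then $(n/k)\Psi_k=I+Z$ with $|Z|\le3\Delta$, and
$$(I+Z)\,kB_k=H^{-1}+\Omega_k.\tag{22}$$

Take a singular value decomposition $kB_kv_i=\sigma_iw_i$. Let $\Pi$ be the orthogonal projection onto the span of the $v_i$ with $\sigma_i>4$. For such $i$, (22) and $\|H^{-1}\|\le2$ give
$$1\le\|Zw_i\|+\tfrac12+\tfrac14\|\Omega_kv_i\|.$$
Minkowski's inequality yields $|\Pi|\le2|Z|+|\Omega_k|/2$.

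Now $\tilde B_k=kB_k(I-\Pi)$ and $\|\tilde B_k\|\le4$. Multiplying (22) on the right by $I-\Pi$, we obtain
$$|\tilde B_k-H^{-1}|\le4|Z|+|\Omega_k|+2|\Pi|\le24\Delta+2|\Omega_k|.$$
The mean of $|\Omega_k|$ over $k>n/2$ is at most $2\Delta$, which proves the claim. ∎

**Proof of (i).** We use Fano's method. Let $\Xi$ be symmetric, with zero diagonal and $D=d(d-1)/2$ independent uniform signs above the diagonal. There is a universal $C_2$ with $\mathbb P(\|\Xi\|\le C_2\sqrt d)\ge1/2$ (Vershynin, 2018, Section 4.4). As a prior, take the law of $\Xi$ conditioned on this event, and set
$$H=I+t\,\Xi/\sqrt d,\qquad t=c_0\vartheta,\qquad c_0\le1/(2C_2).$$
Then $\|H-I\|\le C_2t\le1/2$.

Let $\mathsf P_H$ be the joint law of the products and of the randomness of the scheme. Condition on the past at query $i$. The law of $W_i$ is invariant under orthogonal conjugation, so we may work in a basis whose first $\ell$ vectors are the columns of $S_i$. The distinct observed entries are then independent Gaussians of variance at least 1. The conditional Kullback–Leibler divergence from the case $H=I$ is therefore at most $\frac12\|(H-I)S_i\|_F^2$. By the chain rule,
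$$\mathrm{KL}(\mathsf P_H\|\mathsf P_I)\le\tfrac12N\ell C_2^2t^2\le\tfrac12C_2^2c_0^2d^2.$$

Let $\mathcal E=\{|\hat A-H^{-1}|<t/9\}$. Suppose that two matrices $H,H'$ in the support of the prior satisfy this inequality for the same $\hat A$. Then
$$|H-H'|\le\tfrac94|H^{-1}-H'^{-1}|\le t/2.$$
If their signs differ in $j$ of the $D$ positions, then $|H-H'|^2=8t^2j/d^2$. Hence $j\le d^2/32\le D/4$. By Hoeffding's inequality, a Hamming ball of radius $D/4$ has prior mass at most $2e^{-D/8}$.

Let $\mathsf P$ be the joint law of $H$ and the observations, and let $\mathsf Q$ be the product of the prior and $\mathsf P_I$. We have shown that $\mathsf Q(\mathcal E)\le2e^{-D/8}$. The data-processing inequality, applied to $\mathbf 1_{\mathcal E}$, gives
$$\mathsf P(\mathcal E)\le\frac{\mathrm{KL}(\mathsf P\|\mathsf Q)+\ln2}{\ln(1/\mathsf Q(\mathcal E))}\le\frac{C_2^2c_0^2d^2/2+\ln2}{D/8-\ln2}.$$
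This is at most $1/2$ for $c_0$ small and $d\ge d_0$. Some $H$ in the support of the prior therefore satisfies (i).

**Proof of (ii).** The matrix $\hat B$ is computed by an $\ell$-product scheme, so (i) applies to it. The $B_k$ are independent of $(\zeta_k)$. Conditioning on them and applying Lemma A.2 proves (ii), after dividing $c$ by 40. ∎

### A.5 Proof of Proposition 4.4

In all three cases, $H=hI$ for a scalar $h$. The matrices $A_k$ are then diagonal, positive and independent of $(\zeta_k)$. A selected diagonal entry $x$ is either left unchanged or replaced by $(1-\gamma_kh)^2x+2\gamma_k$, and the latter happens only if $\gamma_kh\le1/2$.

(a) We have $\operatorname{Tr}A_k\le d+2\ell\sum_{j\le k}\gamma_j\le9d/8$. Also $k\alpha_k\le1$ and $\nu_k\le1/8$. Hence $\operatorname{Tr}\hat B\le5d/4$, whereas $\operatorname{Tr}H^{-1}=3d/2$. It follows that $|\hat B-H^{-1}|\ge1/4$. Apply Lemma A.2 conditionally on the masks.

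(b) Let $Z$ be the number of coordinates never selected up to time $n$. Then $\mathbb EZ=d(1-p)^n\ge de^{-2pn}\ge\sqrt d$. Two given coordinates are both missed at a given step with probability at most $(1-p)^2$, so $\operatorname{Var}Z\le\mathbb EZ$. Chebyshev's inequality gives $\mathbb P(Z=0)\le d^{-1/2}$. At an unselected coordinate, $A_n$ has entry 1 and $H^{-1}$ has entry $3/2$.

(c) Put $y=1/\ln(ed)$. Since $(1+y)(1-\gamma_k\lambda/2)\ge1$, induction gives $\lambda A_k\preceq(1+y)I$. At least $d/2$ coordinates are not selected during the first $n_1$ steps. At each of them, the diagonal entry of $\Psi_0$ is at least
$$\prod_{k\le n_1}\Big(1-\frac\lambda k\Big)\prod_{n_1<k\le n}\Big(1-\frac{1+y}k\Big)\ge c\,n_1^{-\lambda}\Big(\frac{n_1}n\Big)^{1+y}\ge\frac c{e\sqrt n}.$$
The last step uses $(n/n_1)^y\le d^y\le e$ and $n\le n_1^{2-2\lambda}$. Thus $\sqrt n\,\|\Psi_0e_0\|\ge c$. Given the masks, the vector $X$ in (21) is symmetric. Hence $\|R_n\|\ge\|\Psi_0e_0\|$ with probability at least $1/2$. ∎

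## B Auxiliary Results

**Lemma B.1.** *Assume (8). If $w_n>0$ and $(u_nw_n)$ is nondecreasing, then $\pi_{k,n}w_k\le w_n$ for $k\le n$, and $\sum_{k=1}^n\pi_{k,n}s_kw_k\le2w_n$.*

*Proof.* We have $w_j/w_{j-1}\ge1-1/(T+j)\ge1-s_j/2$ and $1-s_j\le(1-s_j/2)^2$. Therefore
$$\pi_{k,n}w_k\le w_n\prod_{j=k+1}^n(1-s_j/2).$$
This proves the first claim. Multiplying by $s_k$ and summing over $k$ gives a telescoping sum, which proves the second. ∎

**Theorem B.2** (Tropp, 2011, Theorem 1.2, applied to both signs). *Let $X_1,\dots,X_n$ be symmetric $d\times d$ martingale differences. Suppose that $\|X_k\|\le b$ and $\|\sum_k\mathbb E_{k-1}X_k^2\|\le\sigma^2$ almost surely. Then for $t>0$,*
$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).$$

**Lemma B.3.** *Let $(X_n)_{n\ge m}$ be nonnegative and adapted, with $\mathbb E_{n-1}X_n\le X_{n-1}+c_n$ for deterministic summable $c_n\ge0$. Then for $t>0$,*
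$$\mathbb P\Big(\sup_{n\ge m}X_n>t\Big)\le\frac1t\Big(\mathbb EX_m+\sum_{n>m}c_n\Big).$$

*Proof.* Apply Ville's maximal inequality to the nonnegative supermartingale $X_n+\sum_{k>n}c_k$. ∎

## C The Streaming Case

**Verification of the oracle assumptions.** Assumption (A1) follows from (B1). For a unit vector $v$, (B3) and independence within the block give
$$\mathbb P\big(|v^Th_n(\theta)v|>L_0s\big)\le2^de^{-ds}.$$
The unit sphere has a $1/4$-net with at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net (Vershynin, 2018, Sections 4.2 and 4.4). Hence
$$\mathbb P(\|h_n(\theta)\|>2L_0s)\le(18e^{-s})^d\le e^{-d(s-3)}.$$
For $s=(3+q)t$ with $t\ge1$, the right side is at most $e^{-qdt}\le d^{-2}t^{-q}$. This proves (A4) for any fixed $q>2$, as well as the Hessian part of (A2).

By (B2),
$$\mathbb E\|g_n(\theta)\|^2\le\|\nabla F(\theta)\|^2+L_0^2(1+F(\theta)-F(\theta^*)).$$
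Smoothness gives $\|\nabla F\|^2\le2L(F-F(\theta^*))$. The gradient part of (A2) follows after enlarging $L$. The same net argument applies to the model of Section 4.2, because $v^TW_iv\sim\mathcal N(0,2)$ there.

**Proof of Corollary 5.1.** We have
$$n(R_n-R_N^*)=H^{-1}\sum_{k\le n}\big(\zeta_k-g_k(\theta^*)\big).$$
The $k$-th summand is the conditionally centered version of
$$g_k(\theta_{k-1})-g_k(\theta^*)=\int_0^1h_k(\theta^*+te_{k-1})\,e_{k-1}\,dt.$$
It is thus a martingale difference with conditional second moment at most $L^2\|e_{k-1}\|^2$.

On $E_0$, the first $m$ terms have expected norm at most $C$, by Lemma A.1 and (A2). After multiplication by $I_k$, the sum of the remaining terms has $L^2$ norm at most $C(\sum_{k\le n}v_k)^{1/2}$, by (19). Both contributions are bounded by (20). Theorem 4.1 and Corollary 4.2 therefore hold for $R_N^*$. Part (i) follows from $u_n=1+\omega/K$ and $n=N/d$.

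For (ii), the Berry–Esseen theorem gives a normal approximation of each coordinate of the linear term, with error $\mathcal O(N^{-1/2})$ uniformly in $j$. For every $t>0$,
$$\frac1d\sum_j\mathbb P\big(\sqrt N\,|R^*_{N,j}|>t\big)\le\mathbb E\min\big\{1,\ n\|R_N^*\|^2/t^2\big\}\longrightarrow0.$$
The $\sigma_j$ are bounded below and $\Phi$ is Lipschitz, so letting $t\downarrow0$ proves the claim. ∎
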